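\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\DeclareMathOperator*{\E}{\mathbb E}
\DeclareMathOperator{\Reg}{\mathsf{Reg}}
\DeclareMathOperator{\UCal}{\mathsf{UCal}}
\DeclareMathOperator{\VCal}{\mathsf{VCal}}
\DeclareMathOperator{\sgn}{\mathsf{sgn}}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\bp}{{\mathbf p}}
\newcommand{\bx}{{\mathbf x}}
\newcommand{\Grid}{\textsc{ForecastGrid}}
\newcommand{\Hedge}{\textsc{ForecastHedge}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{U-Calibration by Rounding: Forecasting with One Random Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

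\begin{document}
\maketitle

\begin{abstract}
Kleinberg, Paes Leme, Schneider and Teng proved that any sequence of $T$ binary events can be forecast online with expected U-calibration error $O(\sqrt T)$. This error is the largest regret of the forecasts under any bounded proper scoring rule, so the supremum over rules sits inside the expectation. Their proof reduces to V-shaped rules, simulates Hedge for each of them, and finishes with a uniform convergence theorem.

We give a short proof that uses none of these steps. The forecaster rounds the historical frequency up to a randomly shifted dyadic grid. For every shift and every rule, a telescoping sum bounds the regret by four times the sum of the grid spacings, plus four times the number of rounds in which the frequency crosses a grid point. This bound does not depend on the rule, and its expectation is at most $20\sqrt T$.
\end{abstract}

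\section{Introduction}

Suppose a forecaster announces each evening the probability $p_t$ of an overnight frost, and learns the outcome $x_t\in\{0,1\}$ the next morning. A grower uses the announcement to decide whether to cover a crop, and a road crew uses it to decide whether to spread salt. The forecaster knows neither party's costs. Can it ensure that every such user does almost as well as if they had known the overall frequency of frost from the start?

\citet{klst} formalized this question through the \emph{U-calibration error} $\UCal$, the regret of the user who turns out to be worst served. Their main algorithmic theorem (Theorem 10 of their paper, combined with their Theorem 8) is that an efficient randomized forecaster achieves $\E[\UCal]=O(\sqrt T)$ on every sequence of $T$ outcomes.

Much of the work in their proof comes from the order of the quantifiers: the worst-served user is identified after the forecaster's coins have been tossed. They first express scoring rules as mixtures of V-shaped rules. They then sample forecasts so as to reproduce the Hedge algorithm for each V-shaped rule, which bounds each expected regret separately. Finally, they exchange the supremum and the expectation, using an extension of the Dvoretzky--Kiefer--Wolfowitz inequality that they prove by a Poisson coupling.

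In this paper we arrange matters so that there is nothing to exchange. We bound the regret of every rule by the same random variable, essentially a count of grid crossings. The resulting proof has the following features.
\begin{enumerate}
\item {\bf No uniform convergence.} The regret bound holds for every value of the forecaster's randomness. The only probabilistic fact we use is that a randomly shifted grid of spacing $\delta$ meets an interval of length $d$ with probability at most $d/\delta$.
\item {\bf No reductions.} We work directly with an arbitrary bounded proper scoring rule. We need neither a basis of special rules nor a regret theorem for another algorithm.
\item {\bf The full guarantee.} The model, the class of rules and the order of the quantifiers are those of \citet{klst}, and no logarithmic factor is lost. The constant is explicit, and the forecaster does not need to know $T$.
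\end{enumerate}
The simplification comes from choosing a different forecaster. For completeness, Appendix~\ref{app:hedge} also gives a short proof of the bound for the original forecaster, \Hedge. The main proof does not use it.

\subsection{Related Work}

The closest algorithmic idea is Follow the Lazy Leader, due to \citet{kv}, which rounds a cumulative cost vector to a randomly offset grid so that decisions rarely change. The random offset and the estimate for the probability of a crossing are theirs. They bound regret by observing that each decision has the same distribution as in Follow the Perturbed Leader, which controls the expected regret for a fixed loss. We round the average instead of the sum, and prove a bound for each offset. Randomly shifted partitions are also familiar from geometric approximation \citep{arora} and from the interval calibration error of \citet{bghn}.

Short perturbed-leader analyses are known for the weaker quantity $\sup_\ell\E[\Reg_\ell]$, even with $K$ outcomes. \citet{klst} obtain $O(K\sqrt T)$, and \citet{lss} obtain the optimal $O(\sqrt{KT})$. \citet{flms1,flms2} and \citet{dew} give forecasters that also adapt to easier rules. The analysis of \citet{dew} telescopes $t$ times a smoothed version of the rule's univariate form. Our potential has the same shape, with a piecewise linear approximation in place of the smoothing, and both descend from the be-the-leader argument \citep{kv}. These analyses do not bound $\E[\sup_\ell\Reg_\ell]$ over all bounded proper rules; \citet{lss} bound it for certain subclasses.

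U-calibration can also be obtained from online omniprediction \citep{okk}. That route solves a more general problem, uses a reduction to threshold functions together with Blackwell approachability, and loses logarithmic factors.

\section{Model and Preliminaries}

\subsection{Scoring rules}

A \emph{bounded scoring rule} is a function $\ell:[0,1]\times\{0,1\}\to[-1,1]$, where $\ell(p,x)$ is the penalty for forecasting $p$ when the outcome is $x$. Write $\ell(p;q)=(1-q)\ell(p,0)+q\ell(p,1)$, and call $\ell(p)=\ell(p;p)$ the \emph{univariate form}. The rule is \emph{proper} if $\ell(q)\le\ell(p;q)$ for all $p,q\in[0,1]$. Let $\cL$ be the set of bounded proper rules.

The \emph{slope} of $\ell$ is $g(p)=\ell(p,1)-\ell(p,0)\in[-2,2]$, so that
\begin{equation}\label{eq:tangent}
\ell(p;q)=\ell(p)+(q-p)g(p).
\end{equation}
We use one classical fact \citep{savage}. It requires no continuity of $\ell(\cdot,x)$.

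\begin{lemma}\label{lem:slope}
If $\ell\in\cL$, then $g$ is non-increasing and $\ell(q)=\ell(0)+\int_0^q g(s)\,ds$.
\end{lemma}
\begin{proof}
For $a<b$, properness and \eqref{eq:tangent} give $(b-a)g(b)\le\ell(b)-\ell(a)\le(b-a)g(a)$. So $g$ is non-increasing, and $\ell(q)-\ell(0)$ lies between the lower and upper Riemann sums of $g$ for every partition of $[0,q]$.
\end{proof}

\subsection{Forecasters and Agents}

As in \citet{klst}, an oblivious adversary fixes $\bx\in\{0,1\}^T$ in advance. In round $t$, the forecaster chooses $p_t\in[0,1]$ using $x_1,\dots,x_{t-1}$ and its own randomness. Let $\beta_t=\frac1t\sum_{s\le t}x_s$ be the running frequency, with $\beta_0=0$. For every $t\ge1$,
\begin{equation}\label{eq:step}
t(\beta_t-\beta_{t-1})=x_t-\beta_{t-1}\in[-1,1].
\end{equation}
The constant forecast $\beta_T$ has total penalty $T\ell(\beta_T)$. Regret and U-calibration error are measured against it:
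\[
\Reg_\ell(\bp,\bx)=\sum_{t=1}^T\ell(p_t,x_t)-T\ell(\beta_T),
\qquad
\UCal(\bp,\bx)=\sup_{\ell\in\cL}\Reg_\ell(\bp,\bx).
\]
An agent with utility $u(a,x)\in[-1,1]$ who plays a best response $a(p)$ to each forecast $p$ defines the proper rule $\ell(p,x)=-u(a(p),x)$. Thus $\UCal$ bounds the regret of all such agents at once.

\section{An algorithm for online U-calibration}

Our forecaster, \Grid, draws one random number before the first round and is deterministic afterwards.

\begin{algorithm}[H]
\caption{\Grid}
\begin{algorithmic}
\State Draw $\theta$ uniformly from $[0,1)$.
\State For $t=1,2,\dots$:
\State \quad Let $\delta_t$ be the largest of $1,\frac12,\frac14,\dots$ that is at most $1/\sqrt t$.
\State \quad For $q\in[0,1]$, let $r_t(q)$ be the least point of $(\theta+\delta_t\mathbb Z)\cup\{1\}$ that is at least $q$.
\State \quad Predict $p_t=r_t(\beta_{t-1})$ and observe $x_t$.
\end{algorithmic}
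\end{algorithm}

Each grid contains the previous one, so
\begin{equation}\label{eq:nested}
q\le r_{t+1}(q)\le r_t(q)\le q+\delta_t.
\end{equation}

\begin{theorem}\label{thm:main}
For every $T\ge1$ and every $\bx\in\{0,1\}^T$, the forecasts of \Grid{} satisfy
\[
\E[\UCal(\bp,\bx)]\le20\sqrt T.
\]
\end{theorem}

Here is the idea. On each grid cell, replace the univariate form by its tangent at the right endpoint, and slide these segments vertically until they join. No segment moves by more than $4\delta_t$. The result is the univariate form of a proper rule that cannot distinguish forecasts within a cell. For that rule, our forecaster is following the leader, and so it pays only when the leader moves to another cell.

To make this precise, let $C_t=1$ if $r_t(\beta_t)\ne r_t(\beta_{t-1})$, and let $C_t=0$ otherwise.

\begin{lemma}\label{lem:cross}
For every $\theta$, every $\bx$ and every $\ell\in\cL$,
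\[
\Reg_\ell(\bp,\bx)\le4\sum_{t=1}^T(\delta_t+C_t).
\]
\end{lemma}
\begin{proof}
Define
\[
h_t(q)=\ell(0)+\int_0^q g(r_t(s))\,ds.
\]
Lemma~\ref{lem:slope} and \eqref{eq:nested} give $h_t(q)\le h_{t+1}(q)\le\ell(q)$. Setting $g(s)=g(1)$ for $s>1$, they also give
\begin{equation}\label{eq:close}
\ell(q)-h_t(q)\le\int_0^1\big(g(s)-g(s+\delta_t)\big)\,ds
=\int_0^{\delta_t}\big(g(s)-g(1)\big)\,ds\le4\delta_t.
\end{equation}

Consider $s$ between $\beta_{t-1}$ and $\beta_t$. If $C_t=0$, then $r_t(s)=p_t$ because $r_t$ is monotone. So in all cases $|g(r_t(s))-g(p_t)|\le4C_t$, and
\begin{align*}
t\,h_t(\beta_t)-(t-1)h_t(\beta_{t-1})
&=h_t(\beta_{t-1})+t\int_{\beta_{t-1}}^{\beta_t}g(r_t(s))\,ds\\
&\ge h_t(\beta_{t-1})+(x_t-\beta_{t-1})g(p_t)-4C_t
&&\text{by \eqref{eq:step}}\\
&=h_t(p_t)+(x_t-p_t)g(p_t)-4C_t
&&\text{as $r_t=p_t$ on $[\beta_{t-1},p_t]$}\\
&\ge\ell(p_t,x_t)-4\delta_t-4C_t
&&\text{by \eqref{eq:close} and \eqref{eq:tangent}.}
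\end{align*}
Sum over $t$. Since $h_t\le h_{t+1}$, the left sides add up to at most $T\,h_T(\beta_T)\le T\ell(\beta_T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $C_t=1$, then $\theta+\delta_t\mathbb Z$ meets the interval between $\beta_{t-1}$ and $\beta_t$. This interval does not depend on $\theta$, and it has length at most $1/t$ by \eqref{eq:step}. Since $\theta$ is uniform modulo $\delta_t$, we get $\E[C_t]\le1/(t\delta_t)$.

The bound in Lemma~\ref{lem:cross} does not involve $\ell$, so it also bounds $\UCal$. As $\frac12<\delta_t\sqrt t\le1$,
\[
\E[\UCal(\bp,\bx)]\le4\sum_{t=1}^T\Big(\delta_t+\frac1{t\delta_t}\Big)
\le\sum_{t=1}^T\frac{10}{\sqrt t}\le20\sqrt T.\qedhere
\]
\end{proof}

\begin{remark}
With one fixed spacing $\delta$, the same argument gives $O(\delta T+\delta^{-1}\log T)$, which is $O(\sqrt{T\log T})$ for the best $\delta$. Refining the grid removes the logarithm. The rate $\sqrt T$ is optimal even for a single rule \citep[see][]{lss}.
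\end{remark}

\begin{remark}
The theorem, like that of \citet{klst}, concerns binary outcomes fixed in advance. We use obliviousness only to estimate $\E[C_t]$, but it is needed there: an adaptive adversary could learn $\theta$ from the forecasts and steer the frequency back and forth across a grid point.
\end{remark}

\appendix

\section{The bound for the original forecaster}\label{app:hedge}

Theorem 10 of \citet{klst} is phrased in terms of the V-shaped rules $\ell_v(p,x)=(v-x)\sgn(p-v)$ and the error $\VCal=\sup_{v\in[0,1]}\Reg_{\ell_v}$. These rules belong to $\cL$, so Theorem~\ref{thm:main} bounds $\E[\VCal]$ for \Grid. Here we prove the bound for their own algorithm. We keep their split into a mean and a fluctuation, use the standard potential for Hedge, and replace their uniform convergence theorem by classical symmetrization \citep{pollard}.

Let $\eta=1/\sqrt T$ and $w_t=w_t(v)=\sum_{s\le t}(v-x_s)$. \Hedge{} predicts $p_1=1/2$ and draws $p_2,\dots,p_T\in[0,1]$ independently, with
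\[
\Prob[p_t\le v]=\tfrac12\big(1+\tanh(\eta w_{t-1}(v))\big)\qquad\text{for }v\in[0,1).
\]

\begin{proposition}
For every $\bx\in\{0,1\}^T$, \Hedge{} satisfies $\E[\VCal(\bp,\bx)]\le14\sqrt T$.
\end{proposition}
\begin{proof}
The regret under $\ell_v$ is $R(v)=|w_T|+\sum_t(v-x_t)\sgn(p_t-v)$. Since $R(0)\le R(0^+)$ and $R(1)\le R(1^-)$, we may restrict to $0<v<1$. For such $v$ and $t\ge2$, we have $\E[\sgn(p_t-v)]=-\tanh(\eta w_{t-1})$.

The function $\psi(w)=\eta^{-1}\ln\cosh(\eta w)$ has $\psi(0)=0$, $\psi'(w)=\tanh(\eta w)$ and $\psi''\le\eta$. Hence
\[
|w_T|-\frac{\ln2}{\eta}\le\psi(w_T)\le\sum_{t=1}^T(v-x_t)\tanh(\eta w_{t-1})+\frac{\eta T}2.
\]
The first round contributes at most $1$ to $R(v)$, so $\E[R(v)]\le1+(\ln2+\frac12)\sqrt T$.

Now fix a set $I$ of rounds. Let $\bp'$ be an independent copy of $\bp$, and let the $\sigma_t$ be independent uniform signs. By Jensen's inequality, and because each pair $p_t,p'_t$ can be swapped without changing the joint distribution,
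\begin{align*}
\E\sup_v\Big|\sum_{t\in I}\big(\sgn(p_t-v)-\E[\sgn(p_t-v)]\big)\Big|
&\le\E\sup_v\Big|\sum_{t\in I}\sigma_t\big(\sgn(p_t-v)-\sgn(p'_t-v)\big)\Big|\\
&\le2\E\sup_v\Big|\sum_{t\in I}\sigma_t\sgn(p_t-v)\Big|\le8\sqrt{|I|}.
\end{align*}
For the last step, condition on $\bp$ and sort $I$ by $p_t$. The sum is then a suffix sum of the signs minus a prefix sum, and Doob's $L^2$ inequality gives $\E\max_{k\le n}|\sigma_1+\dots+\sigma_k|\le2\sqrt n$.

Apply this separately to the rounds with $x_t=0$ and those with $x_t=1$. On each set the coefficient $v-x_t$ does not depend on $t$ and lies in $[-1,1]$, so $\E\sup_v|R(v)-\E[R(v)]|\le8\sqrt{2T}$. Altogether,
\[
\E[\VCal(\bp,\bx)]\le1+\big(\ln2+\tfrac12+8\sqrt2\big)\sqrt T\le14\sqrt T.\qedhere
\]
\end{proof}

\end{document}
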